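# HOW MUCH GROUND TRUTH IS ENOUGH: UNIT-FRACTION THRESHOLDS AND SIX MINIMAX RATES FOR STOCHASTIC REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under stochastic replay, a training label is truthful with probability $\rho$ and is otherwise sampled from an earlier predictor chosen by an adversary. Sharp results are known for finite thresholds, and for finite binary classes when $\rho<1/3$. We classify all hypothesis classes with $k$ labels, at all audit rates, for improper learners. A class that is learnable at some audit rate is either learnable at every positive rate, or learnable exactly when $\rho\ge 1/m$ for one integer $2\le m\le k+1$. Every such $m$ occurs. The minimax loss has one of six orders,
$$1,\qquad \log T,\qquad \sqrt{T\log T},\qquad T^{4/7}(\log T)^{3/7},\qquad T^{2/3}(\log T)^{1/3},\qquad T,$$
except that at $\rho=1/2$ we determine the third only up to a factor $\sqrt{\log T}$. A family of noiseless combinatorial games decides which order applies, and all six occur with four labels. One consequence is that a single unused output label makes every Littlestone class learnable at every positive audit rate.

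## 1 INTRODUCTION

A deployed model often labels part of the data on which its successors are trained. Such recursion can destroy accuracy (Shumailov et al., 2024), and the usual remedy is to keep some real data in the loop (Bertrand et al., 2024; Gerstgrasser et al., 2024). How much is needed depends on the training procedure, but there should also be a limit that depends only on the task. *For a given hypothesis class, what fraction of truthful labels makes learning possible, and how fast is learning at that fraction?*

Dmitriev et al. (2026) introduced online learning against an adversary that replays earlier binary predictions. They characterized it by the extended threshold dimension ExThD, and proposed stochastic predictions and audited feedback as open directions. Anonymous (2026) combined these two directions in the model studied here. That paper obtains sharp rates for $K$ thresholds at horizons $T\le K^{1/2-\varepsilon}$, and shows that ExThD governs finite binary classes when $\rho<1/3$. Above $\rho=1/2$, replay is a form of bounded label noise, and finite Littlestone dimension suffices. These results do not say which binary classes are learnable between $1/3$ and $1/2$, and they do not treat more than two labels.

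We answer the question for every class over a finite label set. The relevant constraint turns out to be how many different labels the learner predicts at an input before it knows the correct one. Our contributions are the following.

1. **A classification of minimax rates.** For every class and audit rate, five combinatorial dimensions determine which of six orders the minimax loss has (Theorem 3.2). The exponent $4/7$ appears only at isolated audit rates. Binary classes have exactly four orders (Corollary 4.2).
2. **Critical audit rates are unit fractions.** With $k$ labels, the possible critical rates are exactly $0$ and $1/2,1/3,\dots,1/(k+1)$ (Theorem 4.1).
3. **One spare label removes the threshold.** If the output alphabet contains a label that no target uses, every Littlestone class has loss $O(\sqrt{T\log T})$ at every $\rho>0$ (Corollary 4.3). Without that label, the same class may have linear loss for all $\rho<1/2$.

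## 2 Model and Learning Objective

**Predictions and replay.** Let $\mathcal X$ be countable, let $k\ge2$, and let $\mathcal H\subseteq[k]^{\mathcal X}$ contain at least two functions. Write $\Delta_k$ for the distributions on $[k]$, viewed as row vectors, and $e_y$ for the point mass at $y$. A predictor is any map $\mathcal X\to\Delta_k$. The class, the horizon $T$, and the audit rate $\rho\in(0,1)$ are known.

**Interaction and feedback.** A target $h^*\in\mathcal H$ is fixed in advance, independently of the learner's private seed. On round $t$ the learner submits a predictor $p_t$. The adversary knows the target and the transcript, including $p_t$, but not the seed. It chooses an input $x_t$, whose true label is $y_t^*=h^*(x_t)$. The first feedback is $Y_1=y_1^*$.

For $t\ge2$ the adversary also chooses a distribution over earlier rounds, which defines a mixture $\nu$ of $p_1(x_t),\dots,p_{t-1}(x_t)$. An independent audit returns $y_t^*$ with probability $\rho$, and otherwise the label is drawn from $\nu$. Thus $Y_t\sim P_{y_t^*,\nu}$, where
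$$P_{y,\nu}=\rho e_y+(1-\rho)\nu .$$
The learner sees only $(x_t,Y_t)$. For $k=2$ this is the improper model of Anonymous (2026). We use the audit odds $a=\rho/(1-\rho)$ throughout, because
$$P_{y,\nu}=P_{y',\nu'}\iff \nu'-\nu=a(e_y-e_{y'}).\tag{1}$$

**Learning objective.** The cumulative loss and its minimax value are
$$L_T=\sum_{t=1}^T\bigl(1-p_t(x_t)(y_t^*)\bigr),\qquad \mathcal R_T(\mathcal H,\rho)=\inf_{\mathsf{Alg}}\ \sup_{h^*,\,\mathsf{Adv}}\ \mathbb E L_T .$$
The class is *learnable at* $\rho$ if $\mathcal R_T=o(T)$. A first query on which two hypotheses disagree shows that $\mathcal R_T\ge1/2$.

Let $d=\operatorname{Ldim}(\mathcal H)$ be the Littlestone dimension. It equals the optimal deterministic mistake bound under truthful feedback (Littlestone, 1988; Daniely et al., 2015). Constants $c,C>0$ depend only on $k$ and $\rho$. We write $H^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$ and $\chi^2(P'\|P)=\sum_z(P'(z)-P(z))^2/P(z)$, with $0/0=0$.

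## 3 The Cost of Replay for Every Class

### 3.1 The Commitment Game

The following game has no noise and no replay. It records which labels have been predicted at each input, and a *rule* restricts those records.

**Definition 3.1 (Commitment game).** The learner first assigns to each input $x$ an *opening* $o(x)$ from a finite set specified by the rule. Initially $V=\mathcal H$ and $S(x)=\varnothing$. Write $V(x)=\{h(x):h\in V\}$. Each turn has two steps.

1. The learner announces $f$ with $f(x)\in V(x)\cup\{*\}$, where $*$ means abstention. Each label $f(x)\ne *$ is added to $S(x)$. Every *position* $(o(x),S(x),V(x))$ must then be legal under the rule.
2. The adversary makes a *move* $(x,y)$ with $y\in V(x)$ and $y\neq f(x)$, and $V$ becomes $\{h\in V:h(x)=y\}$. Play ends if there is no such move.

The *value* is the least $D$ for which some learner strategy allows at most $D$ moves in every play, or $\infty$ if there is none.

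For a position $(o,S,\Lambda)$, let $U=[k]\setminus S$ be the set of unused labels. The position is *contested* if $|S\cap\Lambda|\ge2$. It is *cornered* if it is not contested, $|\Lambda|\ge2$, and $|U|=1$.

We define one rule for each *level* $\theta\in\{\mathrm{cl},0,1,4/3,2\}$, and denote its value by $D_\theta=D_\theta(\mathcal H,\rho)$.

**Level cl.** An opening is a label $o$. A position is legal if and only if $|(S\cup\{o\})\cap\Lambda|\le1$.

At the four numerical levels, only contested or cornered positions can be illegal. If $a>1$, or if $a=1$ and $\theta=2$, there is a single opening and all positions are legal, so $D_\theta=d$. The remaining cases are as follows.

**Level 0.** An opening is a label $o$. Contested positions are illegal. A cornered position is illegal exactly when $U=\{o\}$ and $a\le1/k$.

**Levels 1, 4/3, and 2.** An opening is either pure or mixed. A *pure* opening is a label $o$. It permits a contested or cornered position exactly when $U\not\subseteq\{o\}$. A *mixed* opening is a set $J\subseteq[k]$ of the size given below, and is unavailable if that size exceeds $k$. It permits all cornered positions.

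| Level | Size of $J$ | A contested position is legal exactly when |
|---|---|---|
| $1$ | $\lfloor 1/a\rfloor+1$ if $a<1$, and $1$ if $a=1$ | $U\not\subseteq J$ |
| $4/3$, if $1/a\in\{2,3,\dots\}$ | $1/a+1$, with a marked label $w\in J$ | $U\not\subseteq J$, or $w\in U$ and $\lvert U\rvert\ge2$ |
| $2$ | $\lceil 1/a\rceil$ | $U\not\subseteq J$, or $\lvert U\rvert\ge2$ |

If $1/a\notin\{2,3,\dots\}$, level $4/3$ uses the rule of level $1$. Replacing abstentions by arbitrary labels turns any strategy into an ordinary online learner, so $d\le D_\theta$ at every level.

### 3.2 Sharp Minimax Law

Put $r_{\mathrm{cl}}(T)=1$, $r_\infty(T)=T$, and
$$r_\theta(T)=T^{\theta/(\theta+1)}(\log T)^{1/(\theta+1)},\qquad\theta\in\{0,1,4/3,2\}.$$

**Theorem 3.2 (Classification of stochastic replay).** *Fix $\mathcal H$ and $\rho$. Let $\theta$ be the first level in the order $\mathrm{cl},0,1,4/3,2$ with $D_\theta<\infty$, and let $\theta=\infty$ if there is none. Then, as $T\to\infty$,*
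$$\mathcal R_T(\mathcal H,\rho)=\Theta_{\mathcal H,\rho}\bigl(r_\theta(T)\bigr).$$
*The one exception is $\rho=1/2$ with $\theta=1$, where the bounds are $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. Moreover, $\mathcal R_T\le D_{\mathrm{cl}}/\rho$, and for every $T\ge2$ and every numerical level $\theta$,*
$$c\min\{T,D_2\}\ \le\ \mathcal R_T\ \le\ C\,T^{\theta/(\theta+1)}\bigl(d\,D_\theta\log T\bigr)^{1/(\theta+1)}.\tag{2}$$
*In particular, $\mathcal H$ is learnable at $\rho$ if and only if $D_2(\mathcal H,\rho)<\infty$.*

**Proposition 3.3 (All six rates occur).** *For $k=4$ and $\rho=1/4$, each of the six orders is the minimax rate of some class.*

### 3.3 Why These Rates Appear

At a fixed input, an accurate learner leaves behind its first prediction and one nearly pure prediction for each label it has adopted. An *$\varepsilon$-realization* is a list $u,v_1,\dots,v_k\in\Delta_k$ with $v_s(s)\ge1-\varepsilon$ for all $s$. Once the labels in $S$ have been used, the adversary can replay any member of
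$$\mathcal C_S=\operatorname{conv}\bigl(\{u\}\cup\{v_s:s\in S\}\bigr).$$

A rule is *$(\varepsilon,\gamma)$-separating* if each opening $o$ has an $\varepsilon$-realization such that
$$H^2(P_{y,\nu},P_{y',\nu'})\ge\gamma$$
for every legal $(o,S,\Lambda)$, all distinct $y,y'\in\Lambda$, and all $\nu,\nu'\in\mathcal C_S$.

A rule is *$(\varepsilon,\chi)$-confusing* if there is a measurable map $\omega$ from $\Delta_k$ to openings with the following property. For each illegal $(o,S,\Lambda)$ and each $y\in S\cap\Lambda$, there is $y'\in\Lambda\setminus\{y\}$ such that every $\varepsilon$-realization with $\omega(u)=o$ admits $\nu,\nu'\in\mathcal C_S$ satisfying
$$\chi^2(P_{y',\nu'}\|P_{y,\nu})\le\chi.\tag{3}$$
The mixing weights must be measurable in the realization. All our choices are explicit.

**Proposition 3.4 (From the game to a learner).** *If the rule of a numerical level has finite value $D$ and is $(\varepsilon,\gamma)$-separating with $0<\gamma\le1$, then for $T\ge2$,*
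$$\mathcal R_T\le\varepsilon T+C\,dD\log T/\gamma .$$

**Proposition 3.5 (From a learner to the game).** *If one of the rules has value $D$ and is $(\varepsilon,\chi)$-confusing with $0<\varepsilon<1/2$, then*
$$\mathcal R_T\ge c\min\bigl\{b,\ \varepsilon\min\{D,T\}\bigr\},\qquad b=\Bigl\lfloor\min\Bigl\{\frac T4,\frac{\log(1/\varepsilon)}{\log(1+\chi)}\Bigr\}\Bigr\rfloor,$$
*where division by zero gives $+\infty$. If (3) is replaced by total variation distance at most $\varepsilon$, the bound holds with $b=\lfloor\min\{T/4,c/\varepsilon\}\rfloor$.*

**Lemma 3.6 (Geometry of the rules).** *For all sufficiently small $\varepsilon>0$, depending only on $k$ and $\rho$, the rules have the following properties.*

| Level | cl | $0$ | $1$ | $4/3$ | $2$ |
|---|---|---|---|---|---|
| Separating | | $(0,c)$ | $(k^3\varepsilon,c\varepsilon)$ | $(k^3\varepsilon,c\varepsilon^{4/3})$ | $(k^3\varepsilon,c\varepsilon^2)$ |
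| Confusing | $(\varepsilon,C)$ | $(\varepsilon,C\varepsilon)$ | $(\varepsilon,C\varepsilon^{4/3})$ | $(\varepsilon,C\varepsilon^2)$ | $(\varepsilon,0)$ |

*At $\rho=1/2$, the confusion entry for level $0$ is replaced by its total variation version.*

Each confusion exponent equals the separation exponent of the next level. This is why no intermediate exponent occurs. Appendices A to D prove these three statements.

*Proof of Theorem 3.2.* Appendix A.2 gives the bound $D_{\mathrm{cl}}/\rho$. Proposition 3.4 gives the upper bound in (2) directly for $\theta=0$. For $\theta>0$, apply it with $\varepsilon=(dD_\theta\log T/T)^{1/(\theta+1)}$. If this $\varepsilon$ is too large for Lemma 3.6, the bound follows from $L_T\le T$. The lower bound in (2) follows from Proposition 3.5 at level $2$ with constant $\varepsilon$, together with $\mathcal R_T\ge1/2$. This settles $\theta=\mathrm{cl}$ and $\theta=\infty$.

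In the other cases, the level preceding $\theta$ has infinite value. Apply Proposition 3.5 to that level. For $\theta=0$, take $\varepsilon=T^{-1/2}$, so that $b\ge c\log T$. For $\theta\ge1$, take $\varepsilon=(\log T/T)^{1/(\theta+1)}$, so that both $b$ and $\varepsilon T$ are at least $c\,r_\theta(T)$. In the exceptional case, use the total variation version with $\varepsilon=T^{-1/2}$. □

*Remark 3.1* (**Where the exponent 4/7 comes from**). At $a=1/j$, a first prediction that is uniform on $j$ labels lies exactly on the boundary of cancellation in (1). Moving mass $\eta$ to another label $w$ creates separation of order $\eta^2$. The learner may also need to mark its later predictions by emitting $w$ at different rates of order $\varepsilon$. Replay of the first prediction masks these marks and leaves separation $\varepsilon^2/\eta$. The two requirements balance at $\eta=\varepsilon^{2/3}$, and the resulting loss is $\varepsilon T+\varepsilon^{-4/3}\log T$.

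## 4 When Is a Class Learnable?

### 4.1 Critical Audit Rates

**Theorem 4.1 (Unit-fraction law).** *If $d=\infty$, then $\mathcal H$ is learnable at no audit rate. If $d<\infty$, the set of rates at which it is learnable is either $(0,1)$ or $[1/m,1)$ for an integer $2\le m\le k+1$. For every $k$, all these sets occur. If the set is $[1/m,1)$ with $m\ge3$, then*
$$\mathcal R_T(\mathcal H,1/m)=\Theta\bigl(T^{2/3}(\log T)^{1/3}\bigr).$$

*Proof.* The level-2 rule is constant on each of the intervals
$$\bigl(0,\tfrac1{k+1}\bigr),\ \bigl[\tfrac1{k+1},\tfrac1k\bigr),\ \dots,\ \bigl[\tfrac13,\tfrac12\bigr),\ \bigl[\tfrac12,1\bigr).$$
Shrinking $J$ preserves legality, so $D_2$ is nonincreasing in $\rho$. It equals $d$ on the last interval. Theorem 3.2 now gives the first two claims.

For $m\ge3$, a strategy that is legal at level $4/3$ for $\rho=1/m$ is legal at level $2$ for slightly smaller $\rho$. Hence $D_{4/3}=\infty$ at such a critical rate, which gives the last claim.

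A finite class has $D_{\mathrm{cl}}<|\mathcal H|$: the learner abstains at $x$ unless $|V(x)|=1$, so every move removes a hypothesis. Such a class is learnable on $(0,1)$. Appendix E constructs the other examples. □

### 4.2 Binary Labels

For $k=2$, let $\operatorname{CDim}(\mathcal H)$ be the value of the game in which exactly the contested positions are illegal. In this game the learner may postpone its prediction at an input, but may reverse a prediction only after the label is determined.

**Corollary 4.2 (Binary phase diagram).** *For $k=2$, the order of $\mathcal R_T$ is given by the following table, where $r_2=T^{2/3}(\log T)^{1/3}$. Every row occurs.*

| Class | $\rho<\frac13$ | $\rho=\frac13$ | $\frac13<\rho<\frac12$ | $\rho=\frac12$ | $\rho>\frac12$ |
|---|---|---|---|---|---|
| $\operatorname{ExThD}<\infty$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $\operatorname{CDim}<\infty=\operatorname{ExThD}$ | $T$ | $r_2$ | $\log T$ | $\log T$ | $\log T$ |
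| $\operatorname{Ldim}<\infty=\operatorname{CDim}$ | $T$ | $T$ | $T$ | $r_2$ | $\log T$ |
| $\operatorname{Ldim}=\infty$ | $T$ | $T$ | $T$ | $T$ | $T$ |

*Proof.* At level cl, the only label allowed at an undetermined input is $o(x)$. The adversary can therefore play any realizable sequence of examples that all contradict $o$ and are each undetermined by their predecessors. Predicting $o(x)$ at undetermined inputs, and the known label elsewhere, allows no other plays. These sequences are the witnesses for ExThD in Anonymous (2026, Lemma W.2), whose proof does not use finiteness. Thus $D_{\mathrm{cl}}=\operatorname{ExThD}$.

A contested binary position has $U=\varnothing$. So a pure opening gives the cl rule, and a mixed opening forbids exactly the contested positions. Reading off the rules, $D_0=D_1=D_{4/3}$ equals ExThD, CDim, or Ldim for $\rho$ in $(0,\frac13]$, $(\frac13,\frac12]$, or $(\frac12,1)$, respectively. Likewise $D_2$ takes these values on $(0,\frac13)$, $[\frac13,\frac12)$, and $[\frac12,1)$. Apply Theorems 3.2 and 4.1. □

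### 4.3 One Spare Label

**Corollary 4.3 (A spare label removes the threshold).** *Suppose that at each input some label is taken by no member of $\mathcal H$. Then, for every $\rho\in(0,1)$ and $T\ge2$,*
$$\mathcal R_T(\mathcal H,\rho)\le C\,d\sqrt{T\log T}.$$

*Proof.* For $a\le1$, choose at each input a pure opening other than its spare label. The spare label always remains in $U$, so the level-1 rule never restricts play. Hence $D_1=d$ for every $a$, and (2) applies. □

*Remark 4.1* (**The spare label acts as a watermark**). The learner emits the spare label with a small probability that depends on its intended prediction. The frequency of that label in the feedback then lets it subtract the mean contribution of replay. Appendix E gives a binary Littlestone class with linear loss at every $\rho<1/2$. After a third output label is added, its loss at those rates is $\Theta(\sqrt{T\log T})$.

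## 5 Related Work

**Online learnability and replay.** The closest work is Anonymous (2026). We use its model, its observation that two feedback laws can be matched by mixing earlier predictors, and its idea of giving up accuracy to prevent this. For finite binary classes and $\rho<1/3$, that paper already proves the ExThD bounds in our table, with sharp dependence on small $\rho$. Level cl is a multiclass form of the closure method used by Dmitriev et al. (2026), and contested positions generalize their trap regions. Manurangsi (2026) shows that ExThD is hard to compute.

**Learning from noisy feedback.** Our upper bound uses the expert cover of Ben-David et al. (2009) and Daniely et al. (2015), the convex-set tests of Le Cam (1973) and Birgé (1983), and the specialist update of Freund et al. (1997). Wu et al. (2023) apply pairwise Hellinger tests to online classification under a given noise mechanism. Inverting a label channel to remove bias is also standard (Natarajan et al., 2013). Here the learner creates the channel, and it must keep the feedback laws separated without seeing clean labels. The form of Theorem 3.2 is modeled on the classification of partial monitoring games (Bartók et al., 2014).

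**Recursive training and provenance.** Amin et al. (2026) and Wang & Zhang (2026) study self-labeled classification with independent inputs and labels from the latest model. Kanabar & Gastpar (2026) study watermarking and output masking in recursive distribution estimation. The mark in Corollary 4.3 travels inside the label, and its cost is charged as prediction loss.

## 6 Conclusion

The fraction of ground truth that a Littlestone class needs under stochastic replay is zero or a unit fraction, and its minimax exponent is one of $0$, $1/2$, $4/7$, $2/3$, and $1$. Both are determined by noiseless games that restrict how predictions may be revised. The results concern improper learners that predict before the query, and they make no claim of computational efficiency. We leave open the proper classification, the sharp dependence on the dimensions in (2), and the factor $\sqrt{\log T}$ in the exceptional case of Theorem 3.2.

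## A From Game Strategies to Learners

### A.1 Two properties of legal positions

**Lemma A.1.** *(i) A legal position remains legal when $S$ and $\Lambda$ shrink, with $\Lambda$ nonempty. (ii) At a numerical level, if the positions $(o,S,\Lambda_i)$ are legal and all $\Lambda_i$ contain a common $y\in S$, then $(o,S,\bigcup_i\Lambda_i)$ is legal.*

*Proof.* Part (i) is immediate at level cl and for unrestricted rules. Otherwise, a position is neither contested nor cornered exactly when $|\Lambda|=1$, or $|S\cap\Lambda|\le1$ and $|U|\ge2$. This condition is preserved by shrinking, and it holds after any strict shrinking of a cornered position. The conditions that permit contested positions are preserved when $U$ grows. Finally, a legal contested position has $U\ne\varnothing$. If it shrinks to a cornered position, then $U$ is unchanged, and the same opening permits that cornered position.

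For (ii), legality depends only on $o$, $S$, and the type of the position. If the union is contested, some $\Lambda_i$ contains a second label of $S$ and is contested. If the union is cornered, it has two elements and equals some $\Lambda_i$. □

Positions with $S=\varnothing$ are legal, so by (i) abstaining everywhere is always allowed.

### A.2 Bounded loss

Run an optimal level-cl strategy. At each $x$, deploy the unique label of $(S(x)\cup\{o(x)\})\cap V(x)$ if there is one, and deploy $o(x)$ otherwise. Every label deployed so far at $x$ lies in $S(x)\cup\{o(x)\}$. Feedback outside this set is therefore truthful, and we pass it to the strategy as a move. This keeps $h^*\in V$.

Whenever the deployed label is wrong, legality implies that the true label lies outside $S(x_t)\cup\{o(x_t)\}$. A move then occurs with conditional probability at least $\rho$. Hence $\rho\,\mathbb EL_T\le D_{\mathrm{cl}}$.

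### A.3 Tests and experts

**Lemma A.2.** *Let $\mathcal P,\mathcal P'\subseteq\Delta_k$ be compact and convex, with $H^2(P,P')\ge\gamma>0$ for all $P\in\mathcal P$ and $P'\in\mathcal P'$. There is $q:[k]\to(0,\infty)$ with $\mathbb E_Pq\le1-\gamma/4$ and $\mathbb E_{P'}[1/q]\le1-\gamma/4$ for all such $P,P'$.*

*Proof.* The function $\frac12(\mathbb E_Pq+\mathbb E_{P'}[1/q])$ is continuous, convex in $q$, and affine in $(P,P')$. Its infimum over $q$ is $\sum_z\sqrt{P(z)P'(z)}\le1-\gamma/2$. Since $\mathcal P\times\mathcal P'$ is compact and convex, the minimax theorem (Sion, 1958) lets us exchange the infimum and the supremum. So for some $q$, the numbers $\sup_P\mathbb E_Pq$ and $\sup_{P'}\mathbb E_{P'}[1/q]$ have average at most $1-\gamma/4$. Rescaling $q$ makes both equal to their geometric mean. □

We also use $N\le(1+kT)^d$ deterministic experts that see only inputs. For every target and every input sequence of length $T$, one of them predicts all true labels. Each expert simulates an optimal mistake-bound learner after guessing its at most $d$ mistake times and the correct labels at those times.

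### A.4 Proof of Proposition 3.4

Put $n_0=\lceil(8/\gamma)\log(k^2NT)\rceil$ and $n=k^2n_0$. Start $n$ copies of an optimal strategy, all with the same openings. At each $x$, fix the separating realization for $o(x)$.

**Deployment.** On round $t$, set $F_t(x)=y$ if all surviving copies currently predict $y$ at $x$, and set $F_t(x)=*$ otherwise. Deploy $p_t(x)=v_y$ in the first case and $p_t(x)=u$ in the second. Ignore the first feedback. If no copy survives, deploy $u$ and stop updating.

Let $S_t$ be the set of labels among $F_1(x_t),\dots,F_t(x_t)$. Let $\Lambda_t$ be the union of $V(x_t)$ over surviving copies. Every replay mixture on round $t$ lies in $\mathcal C_{S_t}$.

We claim that $(o(x_t),S_t,\Lambda_t)$ is legal. This is clear if $S_t$ is empty. Otherwise consider the last round $s\le t$ with $F_s(x_t)=y\ne*$. Every copy alive on round $s$ had predicted all of $S_t$ at $x_t$ and had $y\in V(x_t)$. By both parts of Lemma A.1, the union of their sets $V(x_t)$ forms a legal position with $S_t$. That union contains $\Lambda_t$, which proves the claim.

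**Estimating the label.** For each unordered pair of labels, keep separate weights on the experts, initially all one. On round $t\ge2$, each pair $\{y,y'\}\subseteq\Lambda_t$ computes the weights $W_y,W_{y'}$ of the experts predicting its two labels, and votes for the heavier label. Let $\hat y_t\in\Lambda_t$ be a label that wins all its votes, or any member of $\Lambda_t$ if none does.

By the claim, Lemma A.2 applies to $\{P_{y,\nu}:\nu\in\mathcal C_{S_t}\}$ and $\{P_{y',\nu}:\nu\in\mathcal C_{S_t}\}$. Set $q_y=1$, $q_{y'}=q$, and
$$\bar q=\frac{W_yq_y+W_{y'}q_{y'}}{W_y+W_{y'}} .$$
Multiply the weight of each expert predicting $z\in\{y,y'\}$ by $q_z(Y_t)/\bar q(Y_t)$. Skip the update if there is no such expert. The total weight remains $N$.

**Updating one copy.** If $F_t(x_t)\ne\hat y_t$, choose one surviving copy that does not predict $\hat y_t$ at $x_t$. Give it the move $(x_t,\hat y_t)$ if $\hat y_t$ belongs to its $V(x_t)$, and delete it otherwise. Each copy is chosen at most $D+1$ times.

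**Counting wrong votes.** Fix a pair, and consider the rounds on which it votes and contains $y_t^*$. Let $M$ count its wrong votes on these rounds, and let $Z$ be the product of $\bar q(Y_t)/q_{y_t^*}(Y_t)$ over them. An expert that is always correct has final weight $1/Z$. Hence $Z\ge1/N$ on every path.

If the wrong label holds a share $\alpha$ of $W_y+W_{y'}$, the next factor of $Z$ has conditional mean at most $1-\alpha\gamma/4$. A wrong vote has $\alpha\ge1/2$ and is determined before the feedback. Therefore $\mathbb E[Ze^{\gamma M/8}]\le1$, and
$$\mathbb P(M\ge n_0)\le Ne^{-\gamma n_0/8}\le\frac1{k^2T}.$$
With probability at least $1-1/T$, all pairs together cast fewer than $n$ wrong votes.

**Counting loss.** On this event, every error $\hat y_t\ne y_t^*$ is accompanied by a wrong vote. Indeed, suppose this holds before round $t$. Fewer than $n$ errors have occurred, and each affected at most one copy. Some copy has thus received only true labels, so it survives and retains $h^*$. Then $y_t^*\in\Lambda_t$, and an error requires $y_t^*$ to lose a vote.

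It follows that $F_t(x_t)\ne y_t^*$ on at most $1+n(D+1)+(n-1)$ rounds. Every other round costs at most $\varepsilon$. Including the failure event gives $\mathbb EL_T\le\varepsilon T+n(D+2)+1$. Since $D\ge d\ge1$, the proposition follows. □

## B From Learners to Game Strategies

We prove Proposition 3.5. Fix a randomized learner with worst-case expected loss $R$. Let $n_{\mathrm{op}}$ be the number of openings and put $\beta=1/(2kn_{\mathrm{op}})$. We may assume $b\ge1$ and $R\le\beta b$. For each $x$, let $o(x)$ be a most likely value of $\omega(p_1(x))$.

We construct a deterministic game strategy with these openings. To each history $\sigma$ of moves we attach an adversary policy for the first $t(\sigma)$ rounds. This policy queries only inputs in $\sigma$. Hence the joint law of the seed and the transcript is the same for all targets in the current version space $V$.

**The strategy.** On the first turn, abstain everywhere. The first move is implemented by querying its input on round one.

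After a nonempty history with $t(\sigma)<T/2$, put $t=t(\sigma)+1$. Call $y\in V(x)$ *confident* at $x$ if
$$\mathbb P\bigl(p_t(x)(y)\ge1-\varepsilon\bigr)\ge1-\beta$$
under the attached policy. At most one label is confident. Predict it if doing so is legal, and abstain in all other cases. Once $t(\sigma)\ge T/2$, always abstain. This strategy is legal. While $t(\sigma)<T/2$, a move $(x,y)$ extends the policy in one of two ways.

**Case 1: $y$ is not confident.** Query $x$ for one round, with $p_1$ as the source. The expected loss is at least $\beta\varepsilon$.

**Case 2: $y$ is confident.** Then $(o(x),S,V(x))$ is illegal for $S=S(x)\cup\{y\}$. Let $y'$ be the label supplied by the confusion property. Each $s\in S$ was confident at $x$ on some round $t_s\le t$ determined by $\sigma$. Define
$$E=\{\omega(p_1(x))=o(x)\}\cap\bigcap_{s\in S}\{p_{t_s}(x)(s)\ge1-\varepsilon\}.$$
Then $\mathbb P(E)\ge1/n_{\mathrm{op}}-k\beta\ge2\beta$. On $E$, the vectors $u=p_1(x)$ and $v_s=p_{t_s}(x)$, completed by $v_s=e_s$ for $s\notin S$, form an $\varepsilon$-realization. Let $\nu,\nu'$ be its mixtures from (3).

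On round $t$, repeat the first query with source $p_1$. This makes $p_t$ available for replay, and the adversary now knows whether $E$ holds. Then query $x$ for $b$ rounds, replaying $\nu$ on $E$ and $p_1$ otherwise. These $b+1$ rounds fit in the horizon because $1\le b\le T/4$.

Compare this with a second experiment whose target in $V$ has label $y'$ at $x$, and whose adversary uses $\nu'$ in place of $\nu$. Write $\mathbb E'$ for its expectation. The two experiments have the same law through round $t$. Let $F\in[0,1]$ be the average probability that the learner assigns to $y'$ at $x$ during the last $b$ rounds. Since $b\,\mathbb E'[1-F]\le R\le\beta b$, we have $\mathbb E'[F\mathbf 1_E]\ge\beta$.

Condition on the seed and on a transcript through round $t$ that lies in $E$. The $b$ labels are then independent, with law $P_{y,\nu}$ in the first experiment and $P_{y',\nu'}$ in the second. Their likelihood ratio has second moment at most $(1+\chi)^b\le1/\varepsilon$. By Cauchy–Schwarz,
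$$\beta^2\le\bigl(\mathbb E'[F\mathbf 1_E]\bigr)^2\le\mathbb E[F^2]/\varepsilon\le\mathbb E[F]/\varepsilon .$$
Thus the $b+1$ rounds cost at least $\beta^2\varepsilon b\ge\beta^2\varepsilon(b+1)/2$ when the true label is $y$. In the total variation version, take $b\le\beta/(2\varepsilon)$. Then $\mathbb EF\ge\beta-b\varepsilon\ge\beta/2$, and the same cost bound holds.

**Summing the costs.** By the definition of $D$, the strategy admits a play with at least $\min\{D,T\}$ moves. Its policy covers at least $\min\{D,T/2\}$ rounds. Fix any target consistent with these moves, and extend the policy arbitrarily. The play depends only on the learner's algorithm, so this target is independent of its seed. We obtain
$$R\ge\tfrac12\beta^2\varepsilon\bigl(\min\{D,T/2\}-1\bigr).$$
The bound $R\ge1/2$ absorbs the subtracted term. □

## C Separation at Legal Positions

We prove the first row of Lemma 3.6. Fix a legal position, distinct $y,y'\in\Lambda$, and $\nu,\nu'\in\mathcal C_S$. Write $P=P_{y,\nu}$ and $P'=P_{y',\nu'}$. For any $\varphi:[k]\to\mathbb R$, Cauchy–Schwarz gives
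$$(\mathbb E_P\varphi-\mathbb E_{P'}\varphi)^2\le2H^2(P,P')\,(\mathbb E_P\varphi^2+\mathbb E_{P'}\varphi^2).\tag{4}$$

### C.1 Level 0

Take $v_s=e_s$. If $a>1$, then $P(y)-P'(y)\ge2\rho-1$ for any $u$. This settles all levels in that case, so assume $a\le1$ for the rest of the appendix.

If $a>1/k$, let $u$ be uniform. Otherwise let $u(z)=a/2$ for $z\ne o$, with the remaining mass on $o$. The position is not contested, so we may assume $y\in U$.

If $u(y)<a$, then $P(y)-P'(y)\ge(1-\rho)(a-u(y))\ge c$. Otherwise $y=o$ and $a\le1/k$, so legality provides another label $z\in U$. The function $\mathbf 1_y/u(y)-\mathbf 1_z/u(z)$ has mean zero under every member of $\mathcal C_S$. Its mean is therefore at least $\rho$ under $P$ and at most zero under $P'$. In both cases (4) gives $H^2\ge c$.

### C.2 Marking the predictions

Let $G$ be the $k\times k$ matrix with off-diagonal entries $G_{sz}=s\cdot z$ and zero row sums. For small $\varepsilon$, the matrix $Q=I+\varepsilon G$ is stochastic and invertible. Set
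$$v_s=e_sQ,\qquad u=u_0Q,$$
where $u_0\in\Delta_k$ will be chosen for each opening. This is a $k^3\varepsilon$-realization. We can write $\nu=\nu_0Q$ and $\nu'=\nu_0'Q$, where $\nu_0,\nu_0'$ are mixtures of $u_0$ and the $e_s$ with $s\in S$.

Define $\varphi_z(s)=(Q^{-1})_{sz}$. Since $Q^{-1}=I-\varepsilon G+O(\varepsilon^2)$,
$$\varphi_z(z)\ge1,\qquad\varphi_z(s)=-\varepsilon sz+O(\varepsilon^2)\le-\varepsilon\quad(s\ne z).$$
These functions are uniformly bounded, and
$$\mathbb E_P\varphi_z=\rho\varphi_z(y)+(1-\rho)\nu_0(z),\qquad \mathbb E_P\varphi_z^2\le C(\varepsilon+\nu_0(z))\ \text{ if }z\ne y.\tag{5}$$
The analogous statements hold for $P'$. We obtain three tests.

**Test 1: some $z\in U$ has $u_0(z)=0$.** Then $\nu_0(z)=\nu_0'(z)=0$. If $z\in\{y,y'\}$, the two means of $\varphi_z$ differ by at least $\rho$. Otherwise they differ by at least $c\varepsilon$, and both second moments are $O(\varepsilon)$. Thus $H^2\ge c\varepsilon$.

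**Test 2: $\nu_0'(y)\le a-g$ with $g\ge0$.** By (5), the means of $\varphi_y$ differ by at least $\rho\varepsilon+(1-\rho)g$. Thus $H^2\ge c(\varepsilon+g)^2$.

**Test 3: $y,y'\in S$, and $w,z\in U$ are distinct labels of positive $u_0$-mass.** Suppose that $u_0(z)\ge c$, that $u_0(w)\ge\varepsilon$, and that $\kappa=u_0(w)/u_0(z)$ is either $1$ or at most $1/(2k)$. Use $\varphi=\varphi_w-\kappa\varphi_z$. The replay term in (5) cancels under both laws, and
$$\varphi(y)-\varphi(y')=-\varepsilon(y-y')(w-\kappa z)+O(\varepsilon^2),\qquad|w-\kappa z|\ge\tfrac12 .$$
Both second moments are $O(u_0(w))$. Thus $H^2\ge c\varepsilon^2/u_0(w)$.

### C.3 Choosing the first prediction

For a pure opening, take $u_0=e_o$. Every legal position with $|\Lambda|\ge2$ has $U\not\subseteq\{o\}$, so Test 1 applies.

Next consider mixed openings with $a<1$.

- At level $1$, let $u_0$ be uniform on $J$. Its coordinates are at most $a-c$.
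- At level $4/3$ with $a=1/j$ for an integer $j$, put mass $\varepsilon^{2/3}$ on $w$ and spread the rest uniformly on $J\setminus\{w\}$. Its coordinates are at most $a-c\varepsilon^{2/3}$. For other $a$, use the level-1 choice.
- At level $2$, let $u_0$ be uniform on $J$. Its coordinates are at most $a$.

If one of the two labels is unused, name it $y$. Then $\nu_0'(y)\le u_0(y)$, and Test 2 gives the required separation. Otherwise the position is contested. If $U\not\subseteq J$, Test 1 applies. In the remaining legal cases, Test 3 gives $c\varepsilon^{4/3}$ at level $4/3$ and $c\varepsilon^2$ at level $2$.

Finally let $a=1$. At level $2$, Test 2 with $g=0$ applies to every position and every $u_0$. At levels $1$ and $4/3$, renumber the labels so that $J=\{k\}$, and take
$$u_0=(1-\sqrt\varepsilon)e_k+\sqrt\varepsilon\,e_1 .$$
Test 2 with $g=\sqrt\varepsilon$ handles pairs containing an unused label. Test 1 applies if $U\not\subseteq\{1,k\}$. In the remaining legal case, $1\in U$ and $y,y'\in S$, and we may assume $1<y<y'$.

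Let $\lambda,\lambda'$ be the weights of $u_0$ in $\nu_0,\nu_0'$. Since $u_0(y)=0$, we have $\nu_0'(y)\le1-\lambda'$. So Test 2 gives $H^2\ge c\varepsilon$ when $\lambda'>\sqrt\varepsilon/4$. Otherwise the means of $\varphi_1$ differ by
$$\tfrac12\bigl(\varphi_1(y)-\varphi_1(y')\bigr)+\tfrac12\sqrt\varepsilon(\lambda-\lambda')\ \ge\ \tfrac18\varepsilon+\tfrac12\sqrt\varepsilon\lambda .$$
Both second moments are $O(\varepsilon+\sqrt\varepsilon\lambda)$, so (4) again gives $H^2\ge c\varepsilon$. □

## D Confusion at Illegal Positions

We prove the second row of Lemma 3.6. Fix an arbitrary $\varepsilon$-realization.

### D.1 Two ways to match feedback laws

Say that $y,y'$ *have a chord of length* $\ell$ if $\ell(e_y-e_{y'})\in\mathcal C_S-\mathcal C_S$. This difference set is symmetric and convex. So for $\ell\ge a/2$ we can choose $\nu'-\nu=\min\{\ell,a\}(e_y-e_{y'})$. The two feedback laws then differ by $(1-\rho)(a-\ell)_+(e_y-e_{y'})$, and $P_{y,\nu}$ gives mass at least $\rho/2$ to both labels. Hence
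$$\chi^2(P_{y',\nu'}\|P_{y,\nu})\le C(a-\ell)_+^2.\tag{6}$$

**Lemma D.1 (Chords).** *If $U=\varnothing$, every pair of labels has a chord of length $1-4\varepsilon$. If $U=\{z\}$ and $u(z)>4\varepsilon$, every pair in $S$ has a chord of length $1-4\varepsilon/u(z)$, and every pair containing $z$ has a chord of length $u(z)-4\varepsilon$.*

*Proof.* Suppose $U=\{z\}$. Let $A$ have row $v_s$ for each $s\in S$ and row $u$ in position $z$. Obtain $A_0$ by replacing each $v_s$ by $e_s$. In the maximum row-sum norm, $\|A-A_0\|\le2\varepsilon$ and $\|A_0^{-1}\|\le2/u(z)$. Thus $A=(I+B)A_0$ with $\|B\|\le\tau:=4\varepsilon/u(z)<1$.

For $y,y'\in S$, both $e_y-e_{y'}$ and
$$u(z)(e_z-e_y)=u-\sum_{s\in S}u(s)e_s-u(z)e_y$$
have the form $\lambda_0A_0$ with $\|\lambda_0\|_1=2$. Put $\lambda=(1-\tau)\lambda_0(I+B)^{-1}$. Then $\|\lambda\|_1\le2$ and $\lambda A=(1-\tau)\lambda_0A_0$. Since $A$ is stochastic, the entries of $\lambda$ sum to zero. So $\lambda$ is a difference of two probability vectors, and $\lambda A\in\mathcal C_S-\mathcal C_S$. For $U=\varnothing$, use $A_0=I$ and $\tau=4\varepsilon$. □

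**Lemma D.2 (Masking).** *If $a<1$ and $y,y'\in S$, there are $\nu,\nu'\in\mathcal C_S$ with*
$$\chi^2(P_{y',\nu'}\|P_{y,\nu})\le C\varepsilon^2+C\sum_{z\in U}\frac{\varepsilon^2}{\varepsilon+u(z)} .$$

*Proof.* Let $\mu$ be the average of $u$ and the $v_s$ with $s\in S$. Take $\nu=av_{y'}+(1-a)\mu$ and $\nu'=av_y+(1-a)\mu$. Then
$$P_{y,\nu}-P_{y',\nu'}=\rho\bigl[(e_y-v_y)-(e_{y'}-v_{y'})\bigr].\tag{7}$$
At $z\in S$, the difference is at most $2\varepsilon$ and $P_{y,\nu}(z)\ge c$. At $z\in U$, the difference is at most $t_z=v_y(z)+v_{y'}(z)\le2\varepsilon$, and $P_{y,\nu}(z)\ge c(u(z)+t_z)$. Sum the contributions, using that $t^2/(u(z)+t)$ increases in $t$. □

### D.2 Assigning openings

Unrestricted rules have nothing to check. At the other numerical levels, choose $y'$ to be another label of $S\cap\Lambda$ if the position is contested, and the unused label if it is cornered. Break all ties between coordinates by label order.

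**Level cl.** Let $\omega(u)$ be the most likely label of $u$. Choose $y'\ne y$ in $(S\cup\{o\})\cap\Lambda$. Take $\nu=\nu'=u$ if $y'=o$, and $\nu=\nu'=v_{y'}$ otherwise. The laws differ only at $y$ and $y'$, where $P_{y,\nu}$ has mass at least $\rho$ and $(1-\rho)/k$. Thus $\chi^2\le C$.

**Level 0.** Use the same map $\omega$. In an illegal cornered position, $u(o)\ge1/k\ge a$, so Lemma D.1 and (6) give $C\varepsilon^2$. In a contested position with $a<1$, Lemma D.2 gives $C\varepsilon$. If $a=1$, only contested positions are illegal. Taking $\nu=v_{y'}$ and $\nu'=v_y$ then gives (7), so the total variation distance is at most $\varepsilon$.

**Levels 1 and 4/3 with $a=1$.** Assign the mixed opening consisting of the most likely label of $u$. Illegal positions are contested with $U\subseteq J$. Lemma D.1 gives a chord of length $1-4k\varepsilon$, and (6) gives $C\varepsilon^2$.

**Levels 1, 4/3, and 2 with $a<1$.** Let $j=\lceil1/a\rceil$, and fix $\delta>0$ with $(j-1)(a+\delta)+k\delta<1$. Define
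$$g=\begin{cases}-\delta&\text{at level }2,\\ 0&\text{at levels }1\text{ and }4/3\text{ if }a\ne1/j,\\ \varepsilon^{2/3}&\text{at level }1\text{ if }a=1/j,\\ 4k\varepsilon/(1-a)&\text{at level }4/3\text{ if }a=1/j.\end{cases}$$

If $\max_zu(z)\ge a-g$, assign the pure opening $o$ attaining the maximum. Illegal positions have $U\subseteq\{o\}$. For small $\varepsilon$, Lemma D.1 gives a chord of length $a$ in the contested case and $a-g-4\varepsilon$ in the cornered case. By (6), $\chi^2\le C(g+4\varepsilon)_+^2$. This is the required bound in all four cases.

Otherwise every coordinate of $u$ is below $a-g\le a+\delta$. By the choice of $\delta$, at least $j$ coordinates are at least $\delta$. In the last two cases, the $j$ largest coordinates have total mass below $1-jg$, so a $(j+1)$st exists and is at least $g/k$. Assign the mixed opening formed by the $j$ largest coordinates in the first two cases, and by the $j+1$ largest in the last two. In the last case, mark the smallest of these as $w$. Illegal positions are contested with $U\subseteq J$, and we check the four cases in order.

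1. Illegality forces $|U|\le1$. Lemma D.1 gives a chord of length $1-4\varepsilon/\delta\ge a$, so $\chi^2=0$.
2. Every label in $U$ has mass at least $\delta$, so Lemma D.2 gives $C\varepsilon^2$.
3. Every label in $U$ has mass at least $\varepsilon^{2/3}/k$, so Lemma D.2 gives $C\varepsilon^{4/3}$.
4. If $w\notin U$, Lemma D.2 gives $C\varepsilon^2$. Otherwise $U=\{w\}$, and Lemma D.1 gives a chord of length $1-4k\varepsilon/g=a$, so $\chi^2=0$.

This completes the proof of Lemma 3.6. □

## E Classes Attaining Every Threshold and Rate

### E.1 Classes indexed by words

Fix $r\ge1$ and a nonempty set $\Gamma$ of words $\alpha=(\alpha_0,\dots,\alpha_r)$ over $[k]$ in which consecutive letters differ. View $\mathcal X=\mathbb N^r$ as the leaves of an infinitely branching tree. Let $|x\wedge\xi|$ be the length of the common prefix of $x$ and $\xi$, and define
$$h_{\alpha,\xi}(x)=\alpha_{|x\wedge\xi|},\qquad\mathcal H_\Gamma=\{h_{\alpha,\xi}:\alpha\in\Gamma,\ \xi\in\mathcal X\}.$$

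**Lemma E.1 (Forced positions).** *If one of the rules has finite value on $\mathcal H_\Gamma$, there is a single opening $o$ such that*
$$\bigl(o,\{\alpha_0,\dots,\alpha_{r-1}\},\{\alpha_{r-1},\alpha_r\}\bigr)$$
*is legal for every $\alpha\in\Gamma$.*

*Proof.* Fix a strategy with a finite bound, and color the leaves by their openings. Working upward, give each node a color shared by infinitely many children. Keeping such children from the root downward yields an infinitely branching subtree whose leaves share one opening $o$. Work inside this subtree and fix $\alpha$.

Call a node *touched* if a move has been played at or below it. The adversary maintains a node $v$ of depth $\ell<r$, initially the root, with two properties. Every leaf below $v$ has $S(x)\supseteq\{\alpha_0,\dots,\alpha_{\ell-1}\}$. Also $h_{\alpha,\xi}\in V$ whenever $\xi$ passes through an untouched child of $v$.

Given the learner's $f$, choose an untouched child $v'$. If some leaf $x$ at or below $v'$ has $f(x)\ne\alpha_\ell$, play $(x,\alpha_\ell)$. Otherwise descend to $v'$ and repeat within the same turn. Both properties persist.

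Play cannot continue forever, so the adversary eventually descends to a leaf $x$. There $S(x)\supseteq\{\alpha_0,\dots,\alpha_{r-1}\}$. Taking $\xi$ to be $x$ or an untouched sibling shows $V(x)\supseteq\{\alpha_{r-1},\alpha_r\}$. Apply Lemma A.1(i). □

**Lemma E.2 (A universal strategy).** *Ignoring legality, there is a strategy on $\mathcal H_\Gamma$ that allows at most $4^r$ moves and has these properties whenever $|V(x)|\ge2$:*

*(i) $S(x)\subseteq\{\alpha_0,\dots,\alpha_{r-1}\}$ for every $h_{\alpha,\xi}\in V$;*

*(ii) if every word represented in $V$ has distinct letters, the position at $x$ is not contested.*

*Proof.* Define the *background* of $h_{\alpha,\xi}$ at an internal node $v$ to be $\alpha_{|v\wedge\xi|}$. The hypothesis equals this label throughout the subtrees of all but at most one child of $v$. Call $v$ *settled* once three of its children are touched. Take one played label from each of three such children. Their majority is the background of every member of $V$.

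At a played leaf, predict its known label. At any other leaf, predict the background of its deepest settled ancestor, provided there is one and the label lies in $V(x)$. Otherwise abstain.

After $v$ is settled, a move in a previously untouched child must differ from the background at $v$. This can happen for only one child. So each node has at most four touched children, and no leaf is played twice. This gives the bound $4^r$.

At an unplayed leaf, $S(x)$ consists of backgrounds of settled ancestors, which proves (i). Along the path to $x$, the indices $|v\wedge\xi|$ are nondecreasing and at most $|x\wedge\xi|$. If $\alpha$ has distinct letters and $h_{\alpha,\xi}(x)\in S(x)$, this label must therefore be the background at the deepest settled ancestor. That background is common to $V$, which proves (ii). □

### E.2 Completing the proof of Theorem 4.1

**Critical rate $1/2$.** Take $\Gamma=\{(1,2,\dots,k,1)\}$. Lemma E.2 gives $d<\infty$. The forced position is contested with $U=\varnothing$, so $D_2=\infty$ for all $\rho<1/2$.

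**Critical rate $1/(j+1)$ for $2\le j\le k$.** Let $r=k-1$. Let $\Gamma$ consist of the words whose first $k-1$ letters are distinct and whose letters include all of $[j]$.

At $\rho=1/(j+1)$, use Lemma E.2 with the mixed opening $J=[j]$. By (i), an illegal level-2 position would be contested with $U=\{z\}\subseteq[j]$. Every word represented in $V$ would then list $[k]\setminus\{z\}$ and end in $z$. This contradicts (ii), so $D_2<\infty$.

For $\rho<1/(j+1)$, no opening satisfies Lemma E.1. A pure opening $o$ fails on a permutation ending in $o$. A mixed opening has more than $j$ labels, so it contains some $z\notin[j]$, and $k\ge3$. It fails on a word that lists $[k]\setminus\{z\}$ and then repeats its first letter. Hence $D_2=\infty$. □

### E.3 Proof of Proposition 3.3

Let $k=4$ and $\rho=1/4$, so $a=1/3$. Finite classes have bounded loss. By Theorem 4.1, classes with critical rates $1/4$ and $1/2$ have orders $T^{2/3}(\log T)^{1/3}$ and $T$. Three rates remain.

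**Rate $\log T$.** Let $\Gamma$ consist of all permutations of $[4]$. Lemma E.2(ii) and $a>1/k$ give $D_0<\infty$. At level cl, each opening $o$ fails Lemma E.1 on a permutation ending in $o$. Thus $D_{\mathrm{cl}}=\infty$.

**Rate $\sqrt{T\log T}$.** Let $\Gamma=\{(1,2,1)\}$. The forced position is contested, so $D_0=\infty$. There is a spare label, so $D_1=d<\infty$. This argument applies to every $k\ge3$ and $\rho<1/2$. For $k=2$ the same class has critical rate $1/2$, which proves the claim in Remark 4.1.

**Rate $T^{4/7}(\log T)^{3/7}$.** Let $\Gamma$ consist of all permutations of $[4]$ together with $(1,2,1,2)$. At level $1$, a pure opening $o$ fails on a permutation ending in $o$. The only mixed opening is $J=[4]$. It forbids every contested position, so it fails on $(1,2,1,2)$. Thus $D_1=\infty$.

At level $4/3$, use Lemma E.2 with $J=[4]$ and $w=4$. By (ii), a contested position can arise only while the word $(1,2,1,2)$ is represented in $V$. By (i), it then has $U=\{3,4\}$, which is legal. Hence $D_{4/3}\le64$, and Theorem 3.2 gives the stated rate. □
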